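# One Count for Finding the Best Integral Solutions of a Linear Program in the Unit Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear programming relaxation can fail because fractional vertices rank ahead of the best integral one. Lindgren, Dimakis, and Klivans showed that, for a polytope in the unit cube, coordinate branching finds an optimal integral vertex $x^*$ by solving $O(M)$ linear programs, provided at most $M$ vertices cost no more than $x^*$. We give a one-paragraph proof that follows one point and one counter in place of their four invariants. Reweighting the counter gives their extension to several integral solutions.

We also derive both of their hardness of approximation results for the $M$-best LP problem from one direct reduction from 3SAT.

## 1 Introduction

Take a linear program (LP) $\{\min c^Tx : x\in P\}$ over a polytope $P\subseteq[0,1]^n$, and order the vertices of $P$ by cost. An LP solver returns the first vertex in this order. In MAP inference and decoding we want the first *integral* vertex instead. How much work does it take to reach it from position $M$?

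Dimakis, Gohari, and Wainwright [4] treated this question for LDPC codes. Lindgren, Dimakis, and Klivans [9] answered it for every polytope in the cube: best-first branch and bound [7] needs $O(M)$ linear programs. They also showed that listing the $M$ best vertices of a general polytope is hard, even approximately.

**Our results:** We reprove the numbered results of [9], keeping their numbering. The main one is Theorem 2, whose proof is independent of Section 3.

**Upper Bounds:** If at most $M$ vertices of $P\subseteq[0,1]^n$ cost no more than the integral optimum, coordinate branching solves at most $2M-1$ linear programs.

The closest earlier arguments are those of [9] and its later version [10]. Both rest on four invariants: no vertex lies in two branches, every integral vertex lies in exactly one, no vertex is created, and every iteration removes a fractional vertex. That outline is already short, and we keep its geometric idea, that a branch is a face and a split cuts off its optimal vertex. The saving is in what must be tracked. We need no statement about how the vertices are distributed among all the branches. It suffices that one optimal point survives, a standard property of best-first search (see [3, Lemma 1]), and to compare a branch with its two children.

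The same count, reweighted, handles several integral solutions. For this, [9] combines branching with facet guessing and the method of [5], while [10] uses the partitioning scheme of Murty and Lawler [11, 8]. We need none of these as a subroutine.

**Hardness Results:** The hardness theorem is stated without proof in [9], and its maximization half is proved in [10]. That proof, like the hardness result of Angulo et al. [1, Theorem 11], relies on the negative-cycle constructions of [6, 2]. We obtain both halves from one explicit system of inequalities, using only the NP-hardness of 3SAT.

## 2 Definitions and Setup

A polytope $P$ is a bounded set given by finitely many rational linear constraints. A point of $P$ is a *vertex* if it is the only point at which all of its tight constraints hold with equality. Turning some inequalities into equations gives a *face*. This does not change which constraints are tight at a point of the face, so a vertex of a face is a vertex of $P$. If $P\subseteq[0,1]^n$, every integral point of $P$ is a vertex.

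**Definition.** The *min-$M$-best LP problem* asks for $M$ distinct vertices of least total cost. The *max-$M$-best LP problem* asks for $M$ distinct vertices of greatest total value. When minimizing, a vertex $u$ is *among the $M$-best* if at most $M$ vertices $v$ satisfy $c^Tv\le c^Tu$.

Ties cannot simply be resolved in favor of $u$. With $c=0$, every feasible 0/1 program would then have $M=1$, and Theorem 2 would imply P = NP. One may instead break ties by a fixed order that both the solver and the choice of branch obey. The proof of Theorem 2 is then unchanged, with this order in place of cost.

We write $T_{LP}\ge n$ for the number of operations needed to find an optimal vertex of a face of $P$, or to report that the face is empty.

## 3 M-Best LP

As in [6, 2, 1], we build a polytope with a few obvious good vertices, which has further good vertices exactly when a formula is satisfiable. Padding the dimension and multiplying the hidden vertices are ideas from [9, 10].

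**Theorem 1.** *Fix $\varepsilon>0$ and an integer $d\ge1$. Consider polytopes in $\mathbb R^n$ with at least $M$ vertices and an objective that is nonnegative on the polytope. It is NP-hard to approximate*

- *the min-$M$-best LP problem within a factor $2^{n^d}$, even when $M\le n^\varepsilon$;*
- *the max-$M$-best LP problem within a factor $n^\varepsilon/M$, for any polynomial-time computable $M=M(n)$ with $n^\varepsilon\le M\le \mathrm{poly}(n)$.*

Constant factors in these bounds are absorbed by changing $d$ and $\varepsilon$.

*Proof.* Let $\varphi$ be a 3CNF formula on $k$ variables, with three distinct variables in each clause. Put
$$r=(2k+1)^{\lceil1/\varepsilon\rceil},\qquad n=2k+r+2,\qquad L=(k+1)2^{n^d},\qquad \tau=\frac{L}{L+1}.$$
Then $n^\varepsilon>2k$ and $\frac12\le\tau<1$. Take $M=k+1$ for minimization and $M=M(n)$ for maximization. Since $n\le 2r+1$, we may assume $M\le2^r$ by adding unused variables to $\varphi$.

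The coordinates are $x,y\in\mathbb R^k$, $z\in\mathbb R^r$, and $s,t\in\mathbb R$. Give the $j$th variable the *value* $x_j$ and its negation the value $t-x_j$. Define $P$ by requiring the three values in each clause to sum to at least $t$, together with
$$0\le x_j\le t,\qquad 0\le z_\ell\le t,\qquad y_j\le x_j,\qquad y_j\le t-x_j,\qquad s\ge0,$$
$$s=t-\sum_j y_j,\qquad s+t/L=1.$$
The two bounds on $y_j$ are the familiar way of measuring distance from integrality. The system has polynomial size. It is bounded because $0\le t\le L$, $0\le s\le 1$, and the $y_j$ are bounded above and have bounded sum.

For each $w\in\{0,1\}^r$, the face $z=tw$ contains the point with $s=t=\tau$, $y=0$, and all $x_j=\tau/2$. It therefore has a vertex with $t>0$, and such a vertex determines $w$. So $P$ has at least $2^r\ge M$ vertices.

*If $\varphi$ is satisfiable, at least $M$ vertices have $s=t=\tau$.* Let $a\in\{0,1\}^k$ satisfy $\varphi$. For each $w\in\{0,1\}^r$, we can impose $x=ta$, $y=0$, and $z=tw$ by making inequalities tight. The two equations then force $s=t=\tau$. The resulting point is feasible, so it is a vertex.

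*If $\varphi$ is unsatisfiable, all but at most $k$ vertices have $s=0$ and $t=L$.* Let $u_j\in P$ have $y_j=-1$, $s=1$, and all other coordinates zero. Only three inequalities are slack at $u_j$, namely $s\ge0$ and the two bounds on $y_j$.

Suppose a vertex $v\notin\{u_1,\dots,u_k\}$ has $s>0$. For each $j$, some inequality is tight at $v$ and slack at $u_j$, since otherwise $u_j=v$. (This is the observation behind facet guessing [4, 1].) Hence $y_j=\min(x_j,t-x_j)\ge0$ at $v$, for every $j$. For each variable, make the literal of smaller value false, breaking ties arbitrarily. Some clause now has three false literals. Their values sum to at most $\sum_jy_j=t-s<t$, a contradiction.

Now minimize $t$. If $\varphi$ is satisfiable, the optimum is below $k+1$, so a $2^{n^d}$-approximation has cost below $L$. Otherwise any $k+1$ vertices have total cost at least $L$.

Next maximize $s$. If $\varphi$ is satisfiable, the optimum is at least $M/2$, so an $(n^\varepsilon/M)$-approximation has value at least $n^\varepsilon/2>k$. Otherwise any set of vertices has total value at most $k$. Either approximation therefore decides 3SAT. ∎

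## 4 Finding the M-best integral vertices

Reaching the best integral vertex does not require listing the vertices ahead of it. Let $P=\{x: Ax\le b,\ 0\le x\le1\}$. A *branch* is a face of $P$ obtained by fixing some coordinates to 0 or 1. The algorithm of [9] solves the LP over each branch when the branch is created and stores an optimal vertex with it.

> **Algorithm 1** Coordinate Branching [9, Algorithm 2]
>
> Start with the list $B=(P)$ and repeat:
>
> 1. Select the branch $F$ in $B$ whose stored vertex $v$ is cheapest.
> 2. If $v$ is integral, return $v$.
> 3. Otherwise choose any $i$ with $0<v_i<1$ and *split* $F$: replace it by $F_0=F\cap\{x_i=0\}$ and $F_1=F\cap\{x_i=1\}$, omitting empty sets.

Suppose an optimal integral vertex $x^*$ is among the $M$-best. Call a vertex of $P$ *good* if it costs at most $c^Tx^*$. Let $g(F)$ be the number of good vertices in $F$, and put
$$\Phi=\sum_{F\in B}g(F).$$

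*Analysis.* A split discards only fractional points, so $x^*$ always lies in some branch. Hence $\Phi\ge1$, and the selected point $v$ costs at most $c^Tx^*$. If $v$ is integral, it is therefore optimal. If not, $v$ is a good vertex, being a vertex of the face $F$, and $F_0$, $F_1$, $\{v\}$ are disjoint subsets of $F$, so
$$g(F_0)+g(F_1)<g(F).$$
Each split thus lowers $\Phi$, which starts at no more than $M$, so there are at most $M-1$ splits. ∎

Each split solves two linear programs. It also fixes a new coordinate, so $|B|\le2^n$, and keeping $B$ in a heap costs $O(n)$ operations per split. We have proved the main theorem.

**Theorem 2.** *Suppose the linear program $\{\min c^Tx: Ax\le b,\ 0\le x\le1\}$ has an optimal integral vertex among its $M$-best vertices. Then Algorithm 1 returns an optimal integral vertex after solving at most $2M-1$ linear programs, in time $O(MT_{LP})$.*

To find the $K$ best integral vertices, let $f(F)$ be the number of coordinates not yet fixed in $F$, and replace steps 2 and 3 by the following rule. If $f(F)>0$, split $F$ on any unfixed coordinate. If $f(F)=0$, then $F$ is a single integral point, which we output and remove from $B$. Stop after $K$ outputs.

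A split sends each integral point of $F$ to exactly one child. So no point is output twice, and each output is a cheapest integral point not yet output.

For the running time, suppose the $K$th best integral vertex is among the $M$-best, and call a vertex good if it costs no more than that one. Until we stop, some branch contains a good integral vertex. The selected vertex is therefore good, and the selected branch has $g(F)\ge1$. Since $g(F_0)+g(F_1)\le g(F)$, a split or an output lowers the nonnegative integer
$$\sum_{G\in B}\bigl(f(G)+1\bigr)\,g(G)$$
by at least $g(F)$. This sum starts at no more than $(n+1)M$, which bounds the number of iterations. We recover the corollary of [9], with the $O(nM)$ bound on linear programs given in [10].

**Corollary 3.** *Suppose the linear program $\{\min c^Tx: Ax\le b,\ 0\le x\le1\}$ has at least $K$ integral vertices, and the $K$ best of them are among its $M$-best vertices. Then $K$ best integral vertices can be found in time $O(nMT_{LP})$, which is polynomial when $M=\mathrm{poly}(n)$.*
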